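# A Cubic Threshold for the Synchronal and Cyclic Projection Algorithms for Hierarchical Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronal and cyclic algorithms for hierarchical fixed point problems give a weight $\beta_n$ to a nonexpansive mapping $S$ and a weight $\alpha_n$ to a strongly monotone operator. They are known to share their limit when $\beta_n/\alpha_n\to0$. We ask whether they still agree when $\alpha_n/\beta_n\to0$. We treat metric projections, under mild conditions on the weights, and assume that the hierarchical problem has a solution with Lagrange multipliers. Both algorithms converge strongly to the three-level solution if $\beta_n^2=O(\alpha_n)$. For polyhedra, and for sets given by finitely many smooth constraints with a Slater point, $\beta_n^3=o(\alpha_n)$ is enough. Both exponents are optimal. For smooth nondegenerate data in finite dimensions and $\alpha_n\sim c\beta_n^3$, we identify the two limits, which involve the curvature of the sets and can differ. If $\alpha_n=o(\beta_n^3)$, a suitable $S$ gives each cyclic order its own prescribed limit, even for a family of commuting projections.

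## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto a closed convex set $K$. A mapping $T$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$. An operator $B$ is $\eta$-strongly monotone if $\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2$, where $\eta>0$. The variational inequality $\mathrm{VI}(B,K)$ asks for $x\in K$ with
$$\langle Bx,p-x\rangle\ge0,\qquad\forall p\in K.$$

Let $T_1,\dots,T_N,S:C\to C$ be nonexpansive, with $\Omega=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$. Let $B:C\to H$ be $k_B$-Lipschitzian and $\eta$-strongly monotone, and let $V:C\to H$ be $l$-Lipschitzian. For $\mu,\gamma>0$ put $F=\mu B-\gamma V$. Extending a method of Yao et al. [2], the paper [1] studies
$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_C\big(\alpha_n\gamma Vx_n+(I-\mu\alpha_nB)G_ny_n\big).\tag{1}$$
The *synchronal algorithm* takes $G_n=\sum_i\omega_iT_i$, with $\omega_i>0$ and $\sum_i\omega_i=1$. The *cyclic algorithm* takes $G_n=T_{[n]}$, with $[n]\equiv n\pmod N$.

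**Theorem 1** (see [1, Theorems 8 and 11]). *Let $\mu<2\eta/k_B^2$ and $\gamma l<\mu(\eta-\mu k_B^2/2)$. Suppose that $\{\alpha_n\}$ and $\{\beta_n\}$ have bounded variation, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n/\alpha_n\to0$. Then the synchronal algorithm converges strongly to the solution of $\mathrm{VI}(F,\Omega)$. So does the cyclic algorithm, if each composition of $N$ consecutive mappings $T_{[n]}$ has fixed point set $\Omega$.*

Here the limit does not depend on the algorithm, but it does not depend on $S$ either. To give $S$ priority over $F$, one lets $\alpha_n/\beta_n\to0$. The intended limit is then the *three-level solution* $x^*$:
$$\Gamma=\{\text{solutions of }\mathrm{VI}(I-S,\Omega)\},\qquad x^*\text{ solves }\mathrm{VI}(F,\Gamma).\tag{2}$$

For one mapping $T$, this problem goes back to Moudafi and Maingé [3]; see also [4]. Convergence theorems for explicit schemes assume an error bound for $T$ and restrict how fast $\alpha_n/\beta_n$ may decrease. With a linear error bound, the usual restriction is $\beta_n^2=o(\alpha_n)$; see [2, 5]. Shafiei et al. [6] give a recent treatment with rates. They obtain a sharper estimate when $\Omega$ and $\Gamma$ are affine and $T$ acts normally to $\Omega$. Related growth conditions for two levels appear in [7, 8].

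Having both algorithms side by side suggests the following question. *Once $S$ has priority, for which weights do the synchronal and cyclic algorithms still select the same point, and what do they select otherwise?* We answer it for metric projections $T_i=P_{C_i}$, under the standing assumptions of Section 2, which include the existence of Lagrange multipliers.

1. Both algorithms converge to $x^*$ if $\beta_n^2=O(\alpha_n)$. Neither an error bound nor boundedness is assumed. For polyhedra, and for finitely many smooth constraints with a Slater point, $\beta_n^3=o(\alpha_n)$ suffices. No smoothness of $S$ is needed (Theorem 7).
2. Let $\alpha_n/\beta_n^3\to c\in(0,\infty)$, and let the data be finite-dimensional, smooth and nondegenerate. Then the limit solves $\mathrm{VI}(cF+M,\Gamma)$ for an explicit monotone operator $M$ that depends on the algorithm (Theorem 9).
3. The exponents $2$ and $3$ are optimal (Corollary 15). Beyond the cubic threshold, the limits of the $(N-1)!$ cyclic orders and of the synchronal algorithm can be prescribed independently, already for coordinate hyperplanes (Theorem 13).

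To our knowledge, these results are new. The restriction to projections cannot simply be dropped (Remark 16).

The proofs compare $x_n$ with a small periodic orbit near a solution. Order-dependent cycles are familiar from inconsistent periodic projections [9, 10, 11] and from incremental gradient methods [12]. In our setting the constraints are consistent and the cycle shrinks to a point, but its shape can decide which point. Selection by higher-order terms is in the spirit of Attouch [13], and the use of dissipation in Lemma 6 follows an idea of Maingé [14].

## 2. Preliminaries

From now on $T_i=P_{C_i}$, where the sets $C_i\subset C$ are closed and convex. We assume that $\sigma=\mu\eta-\gamma l>0$ and $\Gamma\ne\emptyset$. The set $\Gamma=\operatorname{Fix}(P_\Omega S)$ is closed and convex, and $F$ is $\sigma$-strongly monotone. Thus $x^*$ exists and is unique. The weights $\alpha_n,\beta_n\in(0,1)$ always satisfy

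- (C1) $\beta_n\to0$, $\alpha_n/\beta_n\to0$, and $\sum\alpha_n=\infty$;
- (C2) $\sum|\beta_{n+1}-\beta_n|<\infty$ and $\beta_{n+1}/\beta_n\to1$.

Put $A=I-S$ and $v=-Ax^*$. Let $K_i$ be the closed tangent cone of $C_i$ at $x^*$. Its polar $K_i^\circ$ is the normal cone. Our last standing assumption is that Lagrange multipliers exist:

- (C3) $v\in K_1^\circ+\dots+K_N^\circ$.

The vector $v$ is normal to $\Omega$ at $x^*$. Hence, by the subdifferential sum rule, (C3) holds whenever $\operatorname{dist}(\cdot,\Omega)\le\text{const}\cdot\sum_i\operatorname{dist}(\cdot,C_i)$ near $x^*$. In particular, it holds for polyhedra and when $\Omega$ has an interior point.

To treat both algorithms together, write $G_n=\sum_i\omega_{n,i}T_i$. Let $\bar\omega_i$ be the mean of $\omega_{n,i}$ over $N$ steps, so that $\bar\omega_i=\omega_i$ or $\bar\omega_i=1/N$. By (C3), the set
$$\Lambda=\Big\{\nu=(\nu_1,\dots,\nu_N):\ \nu_i\in K_i^\circ,\ \sum_i\bar\omega_i\nu_i=v\Big\}$$
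is nonempty.

We write $\rightharpoonup$ for weak convergence and put $u_n=G_ny_n$. The symbol $s_n$ denotes any nonnegative sequence that is $O(|\beta_{n+1}-\beta_n|)$. Estimates are understood for large $n$.

We use two standard properties of $A$ (see [15]). The first is
$$\langle Ax-Ay,x-y\rangle\ge\tfrac12\|Ax-Ay\|^2.\tag{3}$$
The second is demiclosedness: $x_n\rightharpoonup x$ and $Ax_n\to y$ imply $Ax=y$.

**Lemma 2.** *We have $\Gamma=\{x\in\Omega:Ax=-v,\ \langle v,x-x^*\rangle=0\}$. If $\nu\in\Lambda$ and $z\in\Gamma$, then $\langle\nu_i,z-x^*\rangle=0$ and $\nu_i$ is normal to $C_i$ at $z$.*

*Proof.* For $x\in\Gamma$, add $\langle Ax,x^*-x\rangle\ge0$ and $\langle Ax^*,x-x^*\rangle\ge0$. By (3), $Ax=Ax^*$, and so both inequalities are equalities. The reverse inclusion is immediate. Finally, the numbers $\bar\omega_i\langle\nu_i,z-x^*\rangle$ are nonpositive and have sum zero. ∎

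**Lemma 3** (see [16]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n+\varepsilon_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$, and $\sum|\varepsilon_n|<\infty$. If $E\ge0$ and $\limsup b_n\le E$, then $\limsup a_n\le E$.*

The usual statement has $E=0$. The general case follows by applying it to $\max\{a_n-E,0\}$.

The small periodic orbits will be described by the linear system
$$d_n+h_n=k_i+\nu_i\quad\text{whenever }\omega_{n,i}>0,\qquad d_{n+1}=\sum_i\omega_{n,i}k_i.\tag{4}$$
The data are vectors $\nu_i$ and an $N$-periodic sequence $h_n$, which is constant in the synchronal case. Suppose that
$$\frac1N\sum_{n=1}^Nh_n=\sum_i\bar\omega_i\nu_i.\tag{5}$$
Then (4) has a periodic solution for each choice of $d_1=d\in H$:
$$\begin{aligned}&\text{synchronal:}&&d_n=d,\quad k_i=d+h_1-\nu_i;\\&\text{cyclic:}&&k_i=d_{i+1}=d+\sum_{j\le i}(h_j-\nu_j).\end{aligned}\tag{6}$$
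When $h_n\equiv v$ and $\nu\in\Lambda$, we call these vectors $d_n,k_i$ *offsets* for $\nu$.

**Lemma 4.** *There is $\nu\in\Lambda$ which, for every $\varepsilon>0$, has offsets satisfying*
$$\operatorname{dist}(k_i,K_i)\le\varepsilon,\qquad|\langle\nu_i,k_i\rangle|\le\varepsilon\qquad(1\le i\le N).$$
*If all the cones $K_i$ are polyhedral, one can take $\varepsilon=0$.*

*Proof.* Give $H^N$ the inner product $\sum_i\bar\omega_i\langle\xi_i,\xi_i'\rangle$. Write $\mathbf d=(d,\dots,d)$ and $K=\prod_iK_i$. Formula (6) has the form $k=\mathbf d+g-L\nu$ with a fixed $g\in H^N$. Here $L=I$, or else $(L\nu)_i=\sum_{j\le i}\nu_j$ and the weights are equal. In both cases $\langle L\xi,\xi\rangle\ge\frac12\|\xi\|^2$. So there is $\nu\in\Lambda$ such that $\ell=g-L\nu$ satisfies
$$\langle\ell,\nu'-\nu\rangle\le0,\qquad\forall\nu'\in\Lambda.\tag{7}$$

We claim that $(\ell,0)$ lies in the closure of the convex cone
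$$\{(y-\mathbf d,\langle\nu,y\rangle):y\in K,\ d\in H\}\subset H^N\times\mathbb R.$$
Otherwise separation gives $(\xi,s)$ such that
$$\langle\xi,\ell\rangle>0,\qquad\sum_i\bar\omega_i\xi_i=0,\qquad\xi+s\nu\in K^\circ.$$
For small $t>0$, the vector $\nu+t\xi=(1-ts)\nu+t(\xi+s\nu)$ then belongs to $\Lambda$. This contradicts (7).

Thus $k=\ell+\mathbf d$ can be made arbitrarily close to some $y\in K$ for which $\langle\nu,y\rangle$ is arbitrarily close to zero. Each $\langle\nu_i,y_i\rangle$ is nonpositive, so each is close to zero. This proves the first assertion.

In the polyhedral case, the conditions $k_i\in K_i$ and $\langle\nu_i,k_i\rangle=0$ form a finite system of linear inequalities in $d$. It is solvable up to arbitrarily small errors. Since finitely generated cones are closed, it is solvable. ∎

## 3. Common Limit of the Two Algorithms

The first lemma handles the last operation in (1).

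**Lemma 5.** *Let $z\in C$, and let $q_n(\beta)$ be an $N$-periodic sequence of $H$-valued polynomials with $q_n(0)=z$. Put*
$$a_n=\|x_n-q_n(\beta_n)\|^2,\qquad b_n=\|u_n-q_{n+1}(\beta_n)\|^2,\qquad\sigma'=2\mu\eta-\gamma l.$$
*If $b_n\le a_n+O(1)$, then*
$$a_{n+1}\le(1-2\sigma\alpha_n)a_n+(1-\sigma'\alpha_n)(b_n-a_n)-2\alpha_n\langle Fz,u_n-z\rangle+(o(\alpha_n)+s_n)(1+a_n).$$

*Proof.* Let $\varphi_n=\mu Bu_n-\gamma Vx_n$. Then $\|\varphi_n\|^2=O(1+a_n)$ and $x_{n+1}=P_C(u_n-\alpha_n\varphi_n)$. Since $u_n,z\in C$, we have $\|x_{n+1}-u_n\|\le\alpha_n\|\varphi_n\|$ and
$$\|x_{n+1}-z\|^2-\|u_n-z\|^2\le-2\alpha_n\langle\varphi_n,u_n-z\rangle+\alpha_n^2\|\varphi_n\|^2.$$
Replacing $z$ by $q_{n+1}(\beta_n)$ on the left changes that side by $O(\alpha_n\beta_n\|\varphi_n\|)$. The assumptions on $B$ and $V$ give
$$2\langle\varphi_n,u_n-z\rangle\ge\sigma'\|u_n-z\|^2-\gamma l\|x_n-z\|^2+2\langle Fz,u_n-z\rangle.$$
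The two squares here differ from $b_n$ and $a_n$ by $O(\beta_n)(1+a_n)$. Finally, passing from $q_{n+1}(\beta_n)$ to $q_{n+1}(\beta_{n+1})$ costs at most $s_n(1+a_n)$. The result follows because $\sigma'-\gamma l=2\sigma$. ∎

For $z\in\Gamma$ and $\nu\in\Lambda$ define
$$R_n=\frac{\beta_n}4\|Ax_n+v\|^2+\sum_i\omega_{n,i}\Big(\tfrac12\|y_n-T_iy_n-\beta_n\nu_i\|^2+2\beta_n\langle\nu_i,z-T_iy_n\rangle\Big).$$
Every term is nonnegative, by Lemma 2.

**Lemma 6.** *Let $\{x_n\}$ be bounded, and let $f\in H$ satisfy $\langle f,p-z\rangle\ge0$ for all $p\in\Gamma$. Suppose that a bounded sequence $a_n\ge0$ satisfies*
$$a_{n+1}\le(1-2\sigma\alpha_n)a_n-\varepsilon R_n-2\alpha_n\langle f,u_n-z\rangle+(E+o(1))\alpha_n+s_n,\tag{8}$$
*where $\varepsilon>0$ and $E\ge0$. Then $\limsup a_n\le E/(2\sigma)$.*

*Proof.* Let $I_j=\{jN+1,\dots,(j+1)N\}$ and $\chi_j=\sum_{n\in I_j}\alpha_n$. Iterating (8) over $I_j$ gives
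$$a_{(j+1)N+1}\le(1-2\sigma\chi_j)a_{jN+1}+\chi_j(E+\vartheta_j+o(1))+\sum_{n\in I_j}s_n,$$
where
$$\vartheta_j=-\frac1{\chi_j}\sum_{n\in I_j}\Big(2\alpha_n\langle f,u_n-z\rangle+\frac\varepsilon2R_n\Big).$$
We also have $a_{n+1}\le a_n+o(1)$. By Lemma 3, it therefore suffices to prove $\limsup\vartheta_j\le0$.

Suppose that $\vartheta_j\ge\vartheta>0$ along a subsequence. Along it, $R_n=O(\chi_j)=o(\beta_n)$ for $n\in I_j$, by (C1) and (C2). Hence $Ax_n\to-v$, and whenever $\omega_{n,i}>0$,
$$y_n-T_iy_n\to0,\qquad\langle\nu_i,z-T_iy_n\rangle\to0.$$
It follows that the points $x_n,y_n,u_n$ and these points $T_iy_n$ differ by $o(1)$ within each block. Along a further subsequence they have a common weak limit $\hat x$.

Every index $i$ is used in every block. Thus $\hat x\in\Omega$ and $\langle v,z-\hat x\rangle=0$. Demiclosedness gives $A\hat x=-v$, so $\hat x\in\Gamma$ by Lemma 2. Then $\vartheta\le-2\langle f,\hat x-z\rangle\le0$, a contradiction. ∎

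For $0<\theta\le1$ we consider the following condition on the individual sets:

- (R$_\theta$) each $K_i$ is polyhedral, and $\operatorname{dist}(x^*+\beta k,C_i)=O(\beta^{1+\theta})$ as $\beta\downarrow0$, for every $k\in K_i$.

**Theorem 7.** *Under the standing assumptions, suppose that one of the following holds:*

- *(a) $\beta_n^2=O(\alpha_n)$;*
- *(b) condition (R$_\theta$) holds and $\beta_n^{2+\theta}=o(\alpha_n)$.*

*Then the synchronal and cyclic algorithms both converge strongly to $x^*$, for every $x_1\in C$.*

*Proof.* In Steps 1 and 2, $z$ is any point of $\Gamma$, and $d_n,k_i$ are any offsets for any $\nu\in\Lambda$. Take $q_n(\beta)=z+\beta d_n$, with $a_n,b_n$ as in Lemma 5. Put
$$\delta_{n,i}=\operatorname{dist}(z+\beta_nk_i,C_i),$$
$$e_n=2\beta_n^3\|d_n\|^2+2\max_i\big(\delta_{n,i}^2+\beta_n\|\nu_i\|\delta_{n,i}+\beta_n^2|\langle\nu_i,k_i\rangle|\big).$$
Note that $e_n=O(\beta_n^2)$.

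*Step 1. We have $b_n\le a_n-R_n+e_n$.*

Let $\Delta_n=Ax_n+v=Ax_n-Az$, and put
$$Z_n=y_n-z-\beta_n(d_n+v)=x_n-q_n(\beta_n)-\beta_n\Delta_n.$$
For $\beta_n\le1/4$, inequality (3) yields
$$\begin{aligned}\|Z_n\|^2&\le a_n-\beta_n(1-\beta_n)\|\Delta_n\|^2+2\beta_n^2\|\Delta_n\|\,\|d_n\|\\&\le a_n-\frac{\beta_n}4\|\Delta_n\|^2+2\beta_n^3\|d_n\|^2.\end{aligned}\tag{9}$$

Now let $\omega_{n,i}>0$, and put
$$X_i=T_iy_n-z-\beta_nk_i,\qquad Y_i=y_n-T_iy_n-\beta_n\nu_i.$$
By (4), $X_i+Y_i=Z_n$. The variational characterization of $T_iy_n$, tested at $T_i(z+\beta_nk_i)$, gives
$$\langle y_n-T_iy_n,X_i\rangle\ge-\|y_n-T_iy_n\|\,\delta_{n,i}.$$
Consequently,
$$\langle X_i,Y_i\rangle\ge-(\|Y_i\|+\beta_n\|\nu_i\|)\delta_{n,i}+\beta_n\langle\nu_i,z-T_iy_n\rangle+\beta_n^2\langle\nu_i,k_i\rangle.$$
Insert this into $\|X_i\|^2=\|Z_n\|^2-\|Y_i\|^2-2\langle X_i,Y_i\rangle$, and use $2\|Y_i\|\delta_{n,i}\le\frac12\|Y_i\|^2+2\delta_{n,i}^2$. By (4) and convexity,
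$$b_n=\Big\|\sum_i\omega_{n,i}X_i\Big\|^2\le\sum_i\omega_{n,i}\|X_i\|^2.$$
Together with (9), this proves the claim.

*Step 2. If $e_n=O(\alpha_n)$, then $\{x_n\}$ is bounded and*
$$a_{n+1}\le(1-2\sigma\alpha_n)a_n-\tfrac12R_n-2\alpha_n\langle Fz,u_n-z\rangle+e_n+o(\alpha_n)+s_n.\tag{10}$$

Step 1 and Lemma 5 give (10) with its last two terms multiplied by $1+a_n$. Since $\|u_n-z\|\le\sqrt{a_n}+O(1)$, there is a constant $M_0$ such that
$$1+a_{n+1}\le(1-\sigma\alpha_n+s_n)(1+a_n)+M_0\alpha_n.$$
As $\sum s_n<\infty$, induction shows that $\{a_n\}$ is bounded. This gives (10).

*Step 3. We have $x_n\to x^*$.*

Take $z=x^*$, and choose $\nu$ and its offsets by Lemma 4. Whenever $e_n=O(\alpha_n)$, Lemma 6 with $f=Fx^*$ gives
$$\limsup_{n\to\infty}\|x_n-x^*\|^2\le\frac1{2\sigma}\limsup_{n\to\infty}\frac{e_n}{\alpha_n}.\tag{11}$$

In case (a), convexity of $C_i$ implies $\delta_{n,i}/\beta_n\to\operatorname{dist}(k_i,K_i)\le\varepsilon$. Hence
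$$\limsup e_n/\beta_n^2\le2\varepsilon\big(\varepsilon+\max_i\|\nu_i\|+1\big).$$
Since $\nu$ does not depend on $\varepsilon$, we may let $\varepsilon\to0$ in (11).

In case (b), take $\varepsilon=0$. Then $\delta_{n,i}=O(\beta_n^{1+\theta})$, so $e_n=O(\beta_n^{2+\theta})=o(\alpha_n)$. ∎

**Remark 8.** Polyhedra satisfy (R$_1$). More generally, let $C_i$ be given by finitely many inequalities $g_j\le0$. Assume that the $g_j$ are continuous convex functions with $\theta$-Hölder gradients near $x^*$, and that the nonaffine ones are negative at some $\bar x\in C_i$.

Let $\langle\nabla g_j(x^*),k\rangle\le0$ for all active $j$. For small $\beta$, the point $x^*+\beta k$ satisfies the affine constraints and violates the others by at most $O(\beta^{1+\theta})$. A convex combination with $\bar x$, of weight $O(\beta^{1+\theta})$, restores feasibility. So these vectors $k$ form $K_i$, and (R$_\theta$) holds. For Lipschitz gradients, Theorem 7 thus requires only $\beta_n^3=o(\alpha_n)$.

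## 4. Limits at the Threshold

In this section $C=H$ is finite-dimensional. Let $\rho_i$ be the signed distance function of $C_i$, and put $\zeta_i=\nabla\rho_i$. We make three assumptions. The first two are:

- (S1) Near $\Gamma$, the mapping $S$ is of class $C^2$ and each $\rho_i$ is of class $C^3$.
- (S2) The point $x^*$ lies on every $\partial C_i$, the unit normals $\zeta_i(x^*)$ are linearly independent, and $v=\sum_i\bar\omega_i\lambda_i\zeta_i(x^*)$ with all $\lambda_i>0$.

By Lemma 2, $\Gamma\subset\partial C_i$ and $\zeta_i$ is constant on $\Gamma$. Let $Y$ be the orthogonal complement of these $N$ normals, and let $Y_0=\operatorname{span}(\Gamma-\Gamma)\subset Y$. For $p\in\Gamma$ put
$$J(p)=DA(p)+\sum_i\bar\omega_i\lambda_iD\zeta_i(p).$$
The third assumption is a second-order condition transversal to $\Gamma$. It is empty if $Y=Y_0$.

- (S3) $\langle J(p)e,e\rangle>0$ for all $p\in\Gamma$ and $e\in Y\setminus Y_0$.

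The linear operators $DA(p)$ and $D\zeta_i(p)$ are monotone, and they vanish on $Y_0$. A monotone matrix has the same kernel as its transpose. Therefore
$$\text{the ranges of }DA(p)\text{ and }D\zeta_i(p)\text{ are orthogonal to }Y_0.\tag{12}$$

For $p\in\Gamma$, choose the offsets for $\nu_i=\lambda_i\zeta_i(p)$ so that $d_1\perp Y_0$, $k_i\perp\zeta_i(p)$, and
$$P_Y\Big(\frac1N\sum_{n=1}^NDA(p)d_n+\sum_i\bar\omega_i\lambda_iD\zeta_i(p)k_i\Big)=0.\tag{13}$$
By linear independence, the first two conditions determine $d$ in (6) up to a vector $e\in Y\cap Y_0^\perp$. Adding $e$ changes the left side of (13) by $P_YJ(p)e$. By (12) and (S3), the required offsets exist, are unique, and depend continuously on $p$. Define
$$M(p)=\frac12P_{Y_0}\Big(\frac1N\sum_{n=1}^ND^2A(p)[d_n,d_n]+\sum_i\bar\omega_i\lambda_iD^2\zeta_i(p)[k_i,k_i]\Big).\tag{14}$$
The algorithm enters $M$ through its offsets.

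**Theorem 9.** *Assume (S1)–(S3) in addition to the standing assumptions, and let $\alpha_n/\beta_n^3\to c\in(0,\infty)$. For either algorithm, $M$ is monotone on $\Gamma$, and $\{x_n\}$ converges to the unique solution of $\mathrm{VI}(cF+M,\Gamma)$.*

*Proof.*

*Step 1. Each $p\in\Gamma$ has a periodic orbit up to a cubic defect.*

We construct $m\in H$, numbers $\lambda_i'$, and points
$$q_n(\beta)=p+\beta d_n+\beta^2d_n'+\beta^3d_n'',$$
$$r_i(\beta)=p+\beta k_i+\beta^2k_i'+\beta^3k_i''+o(\beta^3)\in\partial C_i.$$
They will satisfy $q_{n+1}=\sum_i\omega_{n,i}r_i+o(\beta^3)$ and, whenever $\omega_{n,i}>0$,
$$\hat y_i:=r_i+\beta(\lambda_i+\beta\lambda_i')\zeta_i(r_i)=(I-\beta A)q_n+\beta^3m+o(\beta^3).\tag{15}$$

Expand (15) at $p$, where all derivatives below are evaluated. The terms of order $\beta$ agree by (4). The terms of orders $\beta^2$ and $\beta^3$ require
$$d_n'-DA\,d_n=k_i'+\lambda_i'\zeta_i+\lambda_iD\zeta_i\,k_i,$$
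$$d_n''+m-DA\,d_n'-\tfrac12D^2A[d_n,d_n]=k_i''+D\zeta_i(\lambda_i'k_i+\lambda_ik_i')+\tfrac12\lambda_iD^2\zeta_i[k_i,k_i].$$
Together with the relation for $q_{n+1}$, these are two systems of the form (4). By (13), we can choose the $\lambda_i'$ so that the first satisfies (5). After solving it, we choose $m$ so that the second satisfies (5).

The normals are linearly independent. Hence the free vector in (6) lets us prescribe all the numbers $\langle\zeta_i,k_i'\rangle$ in the first system, and all the numbers $\langle\zeta_i,k_i''\rangle$ in the second. We choose them so that
$$\rho_i(p+\beta k_i+\beta^2k_i'+\beta^3k_i'')=o(\beta^3).$$
A correction of size $o(\beta^3)$ then places $r_i$ on $\partial C_i$.

Since $\lambda_i>0$, we have $T_i\hat y_i=r_i$ for small $\beta$. By (12) and condition (5) for the second system, $P_{Y_0}m=M(p)$.

*Step 2. The operator $M$ is monotone.*

Carry out Step 1 at a second point $\tilde p\in\Gamma$. Since $T_i$ and $I-\beta A$ are nonexpansive, (15) gives
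$$\|q_{n+1}-\tilde q_{n+1}\|^2\le\|q_n-\tilde q_n\|^2+2\beta^3\langle m-\tilde m,p-\tilde p\rangle+o(\beta^3).$$
Sum over one period, divide by $\beta^3$, and let $\beta\to0$. This gives $\langle M(p)-M(\tilde p),p-\tilde p\rangle\ge0$. Thus $cF+M$ is continuous and strongly monotone on $\Gamma$, and its variational inequality has a unique solution $z$.

*Step 3. We have $x_n\to z$.*

Use the offsets at $p=z$. They satisfy $\langle\nu_i,k_i\rangle=0$ and $\delta_{n,i}=O(\beta_n^2)$, so $e_n=O(\beta_n^3)=O(\alpha_n)$. By Step 2 of Theorem 7, $\{x_n\}$ is bounded, and (10) holds for $a_n=\|x_n-z-\beta_nd_n\|^2$.

Now put $a_n'=\|x_n-q_n(\beta_n)\|^2$, with the cubic polynomials from Step 1. Firm nonexpansiveness of $T_i$ and (15) give, for $\omega_{n,i}>0$,
$$\begin{aligned}\|T_iy_n-r_i\|^2&\le\langle y_n-\hat y_i,T_iy_n-r_i\rangle\\&\le\sqrt{a_n'}\,\|T_iy_n-r_i\|-\beta_n^3\langle m,T_iy_n-z\rangle+o(\beta_n^3).\end{aligned}$$
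Apply Young's inequality and average over $i$ to obtain
$$\|u_n-q_{n+1}(\beta_n)\|^2\le a_n'-2\beta_n^3\langle m,u_n-z\rangle+o(\beta_n^3).$$
With $f=Fz+m/c$, Lemma 5 yields
$$a_{n+1}'\le(1-2\sigma\alpha_n)a_n'-2\alpha_n\langle f,u_n-z\rangle+o(\alpha_n)+s_n.\tag{16}$$
By the choice of $z$, we have $\langle f,p-z\rangle\ge0$ for all $p\in\Gamma$.

In (10), we may replace $Fz$ by $f$ and $e_n$ by $E_0\alpha_n$, for a suitable constant $E_0$. Let $0<\varepsilon<1$. By this inequality and (16), the sequence $\varepsilon a_n+(1-\varepsilon)a_n'$ satisfies (8), with coefficient $\varepsilon/2$ in front of $R_n$ and with $E=\varepsilon E_0$. This sequence equals $\|x_n-z\|^2+o(1)$. Lemma 6 gives
$$\limsup_{n\to\infty}\|x_n-z\|^2\le\frac{\varepsilon E_0}{2\sigma}.$$
Let $\varepsilon\to0$. ∎

**Remark 10.** If $A$ is a gradient, then $M$ is the gradient along $\Gamma$ of
$$\Phi(p)=\frac1{2N}\sum_{n=1}^N\langle DA(p)d_n,d_n\rangle+\frac12\sum_i\bar\omega_i\lambda_i\langle D\zeta_i(p)k_i,k_i\rangle.$$
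Indeed, the offsets vary with $p$ only by a common shift in $Y$, and (13) says that this expression is stationary under such shifts. The quantity $\langle D\zeta_i(p)k_i,k_i\rangle$ is the second fundamental form of $\partial C_i$ evaluated on $k_i$. So, at the threshold, each algorithm adds its own curvature penalty to the problem.

## 5. Sharpness and Dependence on the Order

In the examples below, $C=H$ is finite-dimensional, $B=I$, $\mu=1$, and $V=0$. Thus $F=I$ and $x_{n+1}=(1-\alpha_n)G_ny_n$. The distance between two runs contracts by the factor $1-\alpha_n$, so convergence and limits do not depend on $x_1$.

First let the $C_i$ be linear subspaces, and write $x=(w,t)\in\Omega^\perp\times\Omega$. The product $G_N\cdots G_1$ has norm less than one on $\Omega^\perp$, because a vector whose norm it preserves is fixed by every $T_i$. Hence, for each $v\in\Omega^\perp$, the recursion
$$d_{n+1}=G_n(d_n+v)\tag{17}$$
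has a unique $N$-periodic solution in $\Omega^\perp$.

**Lemma 11.** *Let $v\in\Omega^\perp$, and let $\tau$ be a smooth map from the unit sphere of $\Omega^\perp$ into the closed unit ball of $\Omega$. There are $\kappa_0>0$ and a nonexpansive $S:H\to H$, independent of the algorithm and its weights, such that*
$$\Gamma=\{(0,t):\|t\|\le1\},\qquad x^*=0.$$
*Moreover, the iterates $x_n=(w_n,t_n)$ starting at $0$ satisfy $w_n\to0$, $\|t_n\|\le1$, and*
$$t_{n+1}=(1-\alpha_n)t_n-\kappa_0\beta_n^3\|d_n\|^2\big(t_n-\tau(d_n/\|d_n\|)\big)+o(\beta_n^3).\tag{18}$$
*The middle term is read as zero when $d_n=0$.*

*Proof.* On $D=\{\|w\|\le1,\ \|t\|\le1\}$ define
$$f(w,t)=\|w\|^2\big(1+\kappa\|t-\tau(w/\|w\|)\|^2\big),\qquad f(0,t)=0.$$
The gradient of $f$ is continuous and is $O(\|w\|)$. For $w\neq0$, homogeneity in $w$ shows that the Hessian is bounded on $D$. It also shows that the second derivative in a direction $(w',t')$ is at least
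$$2\|w'\|^2+2\kappa\|w\|^2\|t'\|^2-\kappa M_1\big(\|w'\|^2+\|w'\|\,\|w\|\,\|t'\|\big),$$
where $M_1$ depends only on $\tau$. Fix $\kappa>0$ with $\kappa(M_1+M_1^2/8)\le2$. This expression is then nonnegative.

For small $\lambda>0$, the Jacobian of $I-\lambda\nabla f$ therefore has norm at most one wherever $w\ne0$. A segment either lies in $\{w=0\}$, where this mapping is the identity, or meets that set at most once. So $I-\lambda\nabla f$ is nonexpansive on $D$. We also require $\kappa_0=2\lambda\kappa\le1$, and put
$$S=v+(I-\lambda\nabla f)\circ P_D.$$
On $\Omega$ we have $A=I-P_D-v$. Since $v\perp\Omega$, this gives the stated $\Gamma$ and $x^*$.

The mappings $G_n$ leave $t$ unchanged. If $\|t\|\le1$, the $t$-component of $Sx$ is a convex combination of $t$ and a value of $\tau$. Hence $\|t_n\|\le1$ for all $n$.

The $w$-component of $Sx_n-x_n$ is $v+O(\|w_n\|)$. Therefore
$$\frac{w_{n+1}}{\beta_{n+1}}=G_n\Big(\frac{w_n}{\beta_n}+v\Big)+o\Big(1+\frac{\|w_n\|}{\beta_n}\Big).$$
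Contraction over each period gives $w_n/\beta_n-d_n\to0$. For large $n$,
$$t_{n+1}=(1-\alpha_n)\Big(t_n-\kappa_0\beta_n\|w_n\|^2\big(t_n-\tau(w_n/\|w_n\|)\big)\Big).$$
The map $w\mapsto\|w\|^2\tau(w/\|w\|)$ is continuous and positively homogeneous of degree two, so (18) follows. ∎

**Theorem 12.** *Let $C_1,\dots,C_N$ be any subspaces of a finite-dimensional space, not all equal, with $\Omega\neq\{0\}$. There is a nonexpansive $S$, with $\Gamma\ne\emptyset$, for which neither algorithm converges to $x^*$ when $\alpha_n=O(\beta_n^3)$.*

*Proof.* Choose $i$ with $C_i\ne\Omega$, and a nonzero $v\in C_i\cap\Omega^\perp$. The vectors $d_n$ in (17) are not all zero. Otherwise $G_nv=0$ for all $n$, whereas $\langle G_nv,v\rangle\ge\omega_{n,i}\|v\|^2$.

Apply Lemma 11 with $\tau$ equal to a constant unit vector $\tau_0$. If $t_n\to0$, then (18) gives
$$\langle t_{n+1}-t_n,\tau_0\rangle=\beta_n^3\big(\kappa_0\|d_n\|^2+o(1)\big).$$
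We have $\sum\beta_n^3=\infty$ and $\beta_{n+1}/\beta_n\to1$. Summation over periods forces $\langle t_n,\tau_0\rangle\to\infty$, a contradiction. ∎

In the next theorem, cyclic orders are taken up to rotation. The projections commute, and their product in any order is $P_\Omega$.

**Theorem 13.** *Let $N\ge2$, $H=\mathbb R^N\times\mathbb R^r$, and $C_i=\{(w,t):w^{(i)}=0\}$. Let $\mathcal A$ consist of the $(N-1)!$ cyclic algorithms and one synchronal algorithm with any fixed weights $\omega_i$. Assign to each $\pi\in\mathcal A$ any point $t_\pi$ in the closed unit ball of $\mathbb R^r$.*

*There is a single nonexpansive mapping $S$, with $x^*=0$, that has the following property. If $\alpha_n/\beta_n^3\to c\in[0,\infty)$, then algorithm $\pi$ converges to*
$$\Big(0,\ \frac{\kappa_\pi}{c+\kappa_\pi}\,t_\pi\Big),$$
*where $\kappa_\pi>0$ is independent of $c$ and is the same for all cyclic orders. In particular, if $\alpha_n=o(\beta_n^3)$, the limit is exactly $(0,t_\pi)$.*

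*Proof.* Take $v=(1,\dots,1)\in\mathbb R^N$. For a cyclic algorithm, the $i$th coordinate of $d_n$ in (17) counts the steps made since the last use of $T_i$. So $d_n$ is a permutation of $(0,1,\dots,N-1)$, and any one of these vectors determines the cyclic order. For the synchronal algorithm, $d_n$ is the constant vector with positive coordinates $(1-\omega_i)/\omega_i$.

Different members of $\mathcal A$ therefore have disjoint finite sets of directions $d_n/\|d_n\|$. Using bump functions with disjoint supports, choose $\tau$ equal to $t_\pi$ on the directions of $\pi$. Let $S$ be given by Lemma 11.

The number $\kappa_\pi=\kappa_0\|d_n\|^2$ is independent of $n$, and it is the same for all cyclic orders. Equation (18) becomes
$$t_{n+1}=t_n-\beta_n^3\big((c+\kappa_\pi)t_n-\kappa_\pi t_\pi\big)+o(\beta_n^3).$$
Since $\sum\beta_n^3=\infty$, Lemma 3 applies to the distance from $t_n$ to $\kappa_\pi t_\pi/(c+\kappa_\pi)$ and gives the result. ∎

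The intermediate exponents in Theorem 7 are also sharp, even when $S$ is a translation.

**Theorem 14.** *For each $\theta\in(0,1]$ there are a translation $S$ and two closed convex sets in $\mathbb R^3$, with a common interior point and satisfying (R$_\theta$), for which neither algorithm converges to $x^*$ when $\alpha_n=O(\beta_n^{2+\theta})$.*

*Proof.* Write $x=(\xi,w,t)$. The function
$$g(x)=\xi+|w|^{1+\theta}(2+t)^{-\theta}$$
is of class $C^1$ for $t>-2$. It is convex there, since its second term is the perspective of a convex function. Put
$$C_1=\{t\ge-1,\ g\le0\},\qquad C_2=\{w\le0\},\qquad Sx=x+(1,1,0).\tag{19}$$
Then $\Gamma=\{(0,0,t):t\ge-1\}$ and $x^*=0$. Near $0$ we have $\operatorname{dist}(\cdot,C_1)\le g^+:=\max\{g,0\}$, and (R$_\theta$) follows.

Suppose that $x_n=(\xi_n,w_n,t_n)\to0$. For large $n$,
$$T_1y_n=y_n-\lambda_n\nabla g(T_1y_n),\qquad0\le\lambda_n\le g^+(y_n),$$
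because $\|\nabla g\|\ge1$. We have $g(0)=0$ and $g\circ T_2\le g$. Convexity therefore gives
$$g^+(x_{n+1})\le(1-\omega_{n,1})\big(g^+(x_n)+O(\beta_n)\big).$$
By (C2), $g^+(x_n)=O(\beta_n)$, and so $\lambda_n=O(\beta_n)$.

Since $\partial_wg(0)=0$, the $w$-coordinate of $T_1y_n$ is $w_n+\beta_n+o(\beta_n)$. It follows that
$$w_{n+1}\ge\min\{w_n+\beta_n/2,\,0\}.$$
As $\sum\beta_n=\infty$, eventually $w_n\ge0$. The $w$-coordinate of $T_1y_n$ is then at least $\beta_n/2$. Hence $-\partial_tg(T_1y_n)\ge c_0\beta_n^{1+\theta}$ for some $c_0>0$. Thus
$$t_{n+1}\ge(1-\alpha_n)\big(t_n+c_0\omega_{n,1}\lambda_n\beta_n^{1+\theta}\big),\qquad\xi_{n+1}=(1-\alpha_n)\big(\xi_n+\beta_n-\omega_{n,1}\lambda_n\big).$$
The sequence $\hat t_n=t_n+c_0\beta_n^{1+\theta}\xi_n$ tends to zero. Yet it satisfies
$$\hat t_{n+1}\ge(1-\alpha_n)\big(\hat t_n+c_0\beta_n^{2+\theta}\big)-s_n\ge\hat t_n+\tfrac12c_0\beta_n^{2+\theta}-s_n.$$
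This is impossible, because $\sum\beta_n^{2+\theta}=\infty$. ∎

**Corollary 15.** *Let $\alpha_n=(n+1)^{-a}$ and $\beta_n=(n+1)^{-b}$, where $0<b<a\le1$. Among projection problems satisfying the standing assumptions, each of the two algorithms converges to $x^*$*

- *(i) for all problems if and only if $a\le2b$;*
- *(ii) for all problems satisfying (R$_\theta$) if and only if $a<(2+\theta)b$;*
- *(iii) for all problems on any one fixed family of subspaces as in Theorem 12 if and only if $a<3b$.*

*Proof.* Sufficiency is Theorem 7. Necessity in (ii) and (iii) follows from Theorems 14 and 12. For (i), if $a>2b$, apply Theorem 14 with $\theta$ so small that $(2+\theta)b\le a$. ∎

**Remark 16.** Theorem 7(a) fails for general nonexpansive mappings with a linear error bound. In $\mathbb R\times\mathbb R$, take $f$ from Lemma 11 with $\tau\equiv1$. Let $N=1$, $T_1=(I-\lambda\nabla f)\circ P_D$ with $\lambda$ small, and $Sx=x+(1,0)$.

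The mapping $T_1$ takes values in $D$, and $\|x-T_1x\|\ge2\lambda|w|$ on $D$. So it has a linear error bound, with $\operatorname{Fix}(T_1)=\Gamma=\{0\}\times[-1,1]$ and $x^*=0$. Starting at $0$, we have $w_n\ge0$ and
$$t_{n+1}\ge(1-\alpha_n)\big(t_n+\kappa_0\beta_n^2(1-t_n)\big).$$
Hence $t_n\not\to0$ whenever $\alpha_n=O(\beta_n^2)$.

## 6. Numerical Example

The values below are obtained from Theorems 7 and 9, not from a simulation.

**Example 17.** Take the sets (19) with $\theta=1$, and let $F=I$ as in Section 5. Let $\psi$ be a smooth function with $0\le\psi''\le1$ whose set of minimizers is $[-\frac12,2]$. Put
$$S(\xi,w,t)=(\xi+1,\ w+1,\ t-\psi'(t)),\qquad\omega_1=\omega_2=\tfrac12.$$
Then $\Gamma=\{(0,0,t):-\frac12\le t\le2\}$ and $x^*=0$. Conditions (S1)–(S3) hold, with $\lambda_1=\lambda_2=2$ and $Y=Y_0$.

Only the curvature of $\partial C_1$ contributes to $M$. Formula (6) gives $k_1=(0,2,0)$ for the synchronal algorithm and $k_1=(0,1,0)$ for the cyclic algorithm. The penalties of Remark 10 are therefore
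$$\Phi_{\rm syn}(t)=\frac4{2+t},\qquad\Phi_{\rm cyc}(t)=\frac1{2+t}.$$

Let $\alpha_n=4/(9(n+1))$ and $\beta_n=(n+1)^{-b}$. For $b=1/3$ we have $c=4/9$, and the two limits $(0,0,t)$ solve $t(2+t)^2=9$ and $t(2+t)^2=9/4$, respectively.

**Table 1.** The last coordinate of the limit.

| Exponent | Synchronal | Cyclic | Three-level solution |
|---|---|---|---|
| $1/3<b<1$ | $0$ | $0$ | $0$ |
| $b=1/3$ | $1$ | $\approx0.393$ | $0$ |

The condition $\beta_n^2=o(\alpha_n)$ covers only $b>1/2$. Both algorithms in fact find the three-level solution for all $1/3<b<1$, and they separate at $b=1/3$.
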